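# Simulating Pure and Concentrated Differential Privacy via Noisy Gap Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what can be computed privately by adding noise to one number at a time. A *scalar program* sees the data only through adaptively chosen real-valued queries of sensitivity one, each answered with Gaussian or Laplace noise. Its budget is the total charged by the composition theorem for zero-concentrated differential privacy (zCDP). For datasets of at most $n$ users and any fixed total variation error, we prove that scalar programs reproduce the output distribution of

- every $\varepsilon$-differentially private algorithm, with budget $O(\varepsilon^2)$;
- every $\rho$-zCDP algorithm with $\rho\le1$, with budget $O(\rho\log n+(\rho\log n)^{2/3})$.

The simulation runs on the same dataset, and the bounds do not depend on the data domain or the output space. Its queries measure the gap between the two best candidates for the output, and the answers are used to widen that gap. The queries need not be efficiently computable.

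We also show that a polynomial loss is unavoidable for very small $\rho$. Some $\rho$-zCDP algorithms require budget $\Omega(\rho^{4/5})$, even from compositions of arbitrary pure private steps.

## 1 INTRODUCTION

There are two standard ways to release a large object under differential privacy, and top-$k$ selection illustrates both. One can produce the object piece by piece and pay for composition, as in the Limited Domain procedure [1]. Or one can treat it as a single answer and check that it is stable. Carvalho, Wang, Gondara and Miao [2] take the second route. They release a whole set of elements after testing the gap between two consecutive counts, and they propose such tests as a framework for general queries.

This raises a basic question: how much of differential privacy can be built from noisy measurements of gaps? More generally, suppose that a system grants an analyst a single privilege, namely noisy answers to real-valued queries of sensitivity one [3], and adds up the costs. Which private algorithms can the analyst still run?

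One would expect many to be lost. The Exponential Mechanism [4], the sparse vector technique and algorithms with individual privacy accounting [5] all have their own privacy proofs, because adding up the costs of their steps gives a much worse bound. Likewise, concentrated differential privacy [6, 7] was designed to describe compositions, but its definition does not say that an algorithm satisfying it must be one. Even the case of selecting one element was posed as an open problem [8].

We show that little is lost. The reason is that *stability grows as information is released*. Suppose that the desired output leads its competitors by a gap $r$. A bit of a random hash of this output then costs about $1/r^2$ to release. These bits rule out the closest competitors, so the gap among the survivors widens and later bits become cheaper. If at most $e^{\psi(r)}$ competitors lie within $r$ of the leader, the total cost is about

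$$\sum_{j\ge0}\psi(r_j)/r_j^2,\qquad r_j=2^jr_0 .$$

We turn an arbitrary private algorithm into such a competition. Pure privacy gives linear $\psi$, so the sum converges. Concentrated privacy gives at most quadratic $\psi$, so the sum grows only logarithmically.

### 1.1 CONTRIBUTIONS

In this summary, datasets have at most $n\ge2$ users and the total variation error is a fixed constant. In the first three results the dependence on the error is polylogarithmic. An $\varepsilon$-DP step is charged $\varepsilon^2/2$.

**Pure privacy.** Every $\varepsilon$-DP algorithm is simulated with budget $O(\varepsilon^2)$ (Theorem 5.1). As a consequence, Gaussian queries of total budget $\rho$ select among $d$ candidates with expected error $O(\log d/\sqrt\rho)$, matching the Exponential Mechanism (Corollary 5.2).

**Concentrated privacy.** Every $\rho$-zCDP algorithm with $\rho\le1$ is simulated with budget $O(\rho\log n+(\rho\log n)^{2/3})$ (Theorem 5.3). For $1/\log n\le\rho\le1$, zCDP therefore has the same power as composition of the Laplace mechanism, up to a factor $O(\log n)$ in the budget.

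**Individual accounting.** Adaptive Gaussian sums with a per-user budget $\rho\le1$ are simulated with an ordinary budget $O(\rho\log n)$, however small $\rho$ is (Theorem 5.4).

**Sample complexity.** A statistical task solved under $1$-zCDP from about $n$ samples can be solved by a scalar program of budget $\rho\le1$ from $n^{1+o(1)}/\sqrt\rho$ samples. It can be solved under pure $\varepsilon$-DP, for $\varepsilon\le1$, from $n^{2+o(1)}/\varepsilon$ samples (Theorem 5.5).

**A lower bound.** For small $\rho$ and $n=O(\rho^{-7/10})$, there is a $\rho$-zCDP algorithm whose simulation needs budget $\Omega(\rho^{4/5})$, even if arbitrary pure private steps are allowed (Theorem 6.1). We do not close the gap between the exponents $2/3$ and $4/5$.

These results concern information rather than running time. For $\varepsilon,\rho\le1$ the simulator asks polynomially many queries, but we give no efficient way to evaluate them. Also, a scalar program satisfies zCDP, so we make no claim about algorithms that rely on $\delta>0$, such as selection on an unbounded unknown domain.

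### 1.2 RELATED WORK

The closest work concerns selection. Steinke [8] asked whether Gaussian answers to low-sensitivity queries can match the $O(\log d)$ error of the Exponential Mechanism, and gave an $O(\log^{3/2}d)$ bound. Leeman and Manurangsi [9] obtained $\log d\cdot(\log\log d)^{O(1)}$, the best bound we know of. These algorithms compare the best scores in two groups of candidates, as ours does, and [9] also exploits gaps in random subsets of the candidates. We remove the extra factor, and we reproduce the output distribution of an arbitrary algorithm. Asi et al. [10] study selection through other restricted interfaces, including sparse vector queries.

McSherry and Talwar [4] observed that every pure private algorithm is an Exponential Mechanism. That description leaves the whole sampling problem inside one primitive. Our primitive returns one number, and only its comparison with a threshold is used. Reductions between privacy and other stability notions, at a polynomial cost in samples, appear in [11, 12]. Bun and Steinke [7] convert zCDP to pure privacy with a quadratic increase in samples for estimating means in a norm, and Theorem 5.5 covers all statistical tasks. Subsampling alone does not amplify zCDP, which was one motivation for truncated CDP [13].

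Several of our ingredients are known. Stability tests come from [14, 15], and scanning a list until one gap test succeeds follows [2]. Sampling through a shared Poisson process is the representation of [16], applied to compressing private mechanisms in [17]. Identifying a shared sample by successive hashes is the idea behind the protocol of Braverman and Rao [18]. Our scores are related to inverse sensitivity [19], and the union bound over deletions follows [20]. The new point is that hashing lowers the privacy cost of further hashing, fast enough to handle every pure or concentrated private algorithm.

The lower bound extends a function by convex optimization, as in [21]. It borrows a truncation argument from [22], and its geometry was suggested by the Euclidean net example of [23].

## 2 PRELIMINARIES

We first recall the privacy definitions, then describe the interface, and finally introduce the property of an algorithm that our simulator uses.

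### 2.1 DIFFERENTIAL PRIVACY

A dataset is a finite multiset of records from a countable universe. The distance between datasets is $|D\Delta D'|$, and neighbors are at distance one. A function has *sensitivity one* if it changes by at most one between neighbors. Outputs lie in a standard Borel space $\mathcal Y$.

**Definition 2.1** ([3, 7])**.** *An algorithm $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for all neighbors and all events $E$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\alpha\rho$.*

Under either definition, all output distributions have the same null sets. We write $\mu$ for the law of $\mathcal M(\emptyset)$ and $p_D$ for the density of $\mathcal M(D)$ with respect to $\mu$. Integrals are taken against $\mu$. There are countably many datasets, so after discarding a null set we may treat inequalities between densities as holding everywhere.

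**Lemma 2.2** ([7])**.**

1. *An $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP.*
2. *Adding $N(0,\sigma^2I)$ to a function of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.*
3. *The zCDP parameters add under adaptive composition.*
4. *For a $\rho$-zCDP algorithm and datasets at distance $r$, the divergence of order $\alpha$ is at most $\alpha\rho r^2$.*

The last fact and Markov's inequality, with $\alpha=1+\sqrt{x/(\rho r^2)}$, give for datasets at distance $r\ge1$ and every $x>0$

$$\Pr_{y\sim\mathcal M(D)}\Big[\ln\frac{p_D(y)}{p_{D'}(y)}>\rho r^2+2r\sqrt{\rho x}\Big]\le e^{-x}.\tag{1}$$

### 2.2 SCALAR PROGRAMS

**Definition 2.3.** *A scalar program has finitely many noise scales $\sigma_1,\sigma_2,\ldots$, fixed in advance. At step $i$ it chooses a real-valued query $q_i$ of sensitivity one, using its own coins and the previous answers, and receives $q_i(D)+\sigma_iZ_i$. The $Z_i$ are independent, and either all standard Gaussian or all standard Laplace. The output is a function of the coins and the answers. The budget is $\sum_i1/(2\sigma_i^2)$.*

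A program of budget $\rho$ is $\rho$-zCDP. With Laplace noise it is also $(\sum_i1/\sigma_i)$-DP. All our programs work with either noise. We use only symmetry and the bounds $\Pr[Z\ge2]\le1/8$ and $\Pr[Z\ge z]\le e^{-z}$.

A program *simulates $\mathcal M$ with error $\beta$* if its output is within total variation distance $\beta$ of $\mathcal M(D)$ for every $D$ with $|D|\le n$. Its privacy holds for datasets of every size. Throughout, $0<\beta\le1/2$ and

$$a=\lceil2\ln(1/\beta)\rceil+12,\qquad \ell=\ln(8n/\beta).$$

### 2.3 ENVELOPES

A *profile* is a nonzero function $\psi(r)=\alpha_1r+\alpha_2r^{3/2}+\alpha_3r^2$ with nonnegative coefficients. Profiles are convex and superadditive, and they satisfy $\psi(2r)\le4\psi(r)$.

**Definition 2.4.** *A $\psi$-envelope of $\mathcal M$ consists of functions $0\le g_D\le p_D\le h_D$, for $|D|\le n$, such that for all such $D,D'$*

$$g_{D'}\le e^{\psi(|D\Delta D'|)}h_D\qquad\text{and}\qquad\int(h_D-g_D)\le\frac{3\beta}4.\tag{2}$$

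An envelope is a form of group privacy that holds at every output and for all pairs of datasets at once. Note that $\int g_D\ge1/2$ and $\int h_D\le2$. We construct envelopes in Section 5.

## 3 SIMULATION VIA GAP QUERIES

We begin with the step that widens a gap. Let $\mathcal C$ be a finite set of candidates, each with a score $s_c$ of sensitivity one. A candidate *leads $H\subseteq\mathcal C$ by $r$* if it belongs to $H$ and its score exceeds every other score in $H$ by at least $r$.

For signs $\xi\in\{-1,1\}^H$, define the *gap query*

$$q_{H,\xi,r}(D)=\frac12\,\mathrm{clip}_{[-r,r]}\Big(\max_{c\in H:\,\xi_c=1}s_c(D)-\max_{c\in H:\,\xi_c=-1}s_c(D)\Big).$$

An empty maximum is $-\infty$, and the query is zero if $H$ is empty. This query has sensitivity one. If $c^*$ leads $H$ by $r$, its value is exactly $\xi_{c^*}r/2$.

Algorithm 1 uses these queries to double the lead repeatedly. Once the lead exceeds $2n$, the leader can be identified without the data.

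> **Algorithm 1** Widen: identify a candidate that leads by $r_0$
>
> **Widen**$(\mathcal C,r_0,m_0,m_1,\ldots)$
>
> 1. Let $r_j=2^jr_0$, let $J\ge0$ be least with $r_J>2n$, and set $H=\mathcal C$.
> 2. For $j=0,\ldots,J-1$:
>    - Draw $m_j$ independent uniform sign vectors $\xi\in\{-1,1\}^H$.
>    - For each of them, ask $q_{H,\xi,r_j}$ with noise scale $r_j/4$.
>    - Keep in $H$ the candidates whose signs agree with the signs of at least $3/4$ of these answers.
> 3. Output the $c\in H$ with largest $s_c(\emptyset)$, or anything if $H$ is empty.

**Lemma 3.1.** *Let $|D|\le n$, and suppose that $c^*$ leads $\mathcal C$ by $r_0$ on $D$. Let $N(r)$ be the number of other candidates with score greater than $s_{c^*}(D)-r$. Then **Widen** outputs $c^*$ except with probability at most*

$$\sum_{j<J}\big(1+N(r_{j+1})\big)e^{-m_j/32}.$$

*Proof.* Suppose that $c^*$ leads $H$ by $r_j$ at the start of round $j$. Each answer then has the sign $\xi_{c^*}$ with probability at least $7/8$, independently. By Hoeffding's inequality, $c^*$ is removed with probability at most $e^{-m_j/32}$.

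The answers depend only on the noise and the signs of $c^*$. Any other candidate therefore agrees with each answer independently with probability $1/2$, and it is kept with probability at most $e^{-m_j/8}$. So, except with probability $(1+N(r_{j+1}))e^{-m_j/32}$, the candidate $c^*$ leads by $r_{j+1}$ after the round.

If all rounds succeed, the final lead exceeds $2n$. Each score changes by at most $n$ between $D$ and $\emptyset$, so $c^*$ also leads on $\emptyset$. $\square$

Now we construct candidates from a $\psi$-envelope. Define $R$, $\kappa$, $r_j$ and $m_j$ by

$$\psi(R)=2a,\qquad\kappa=\frac{4a}R,\qquad r_j=\frac{2^j}{\kappa},\qquad m_j=\big\lceil32\big(\psi(r_{j+1}+R)+2a+j\big)\big\rceil .$$

One of the three terms of $\psi(R)$ is at least $2a/3$, so

$$\kappa=O\big(\alpha_1+a^{1/3}\alpha_2^{2/3}+\sqrt{a\alpha_3}\big).\tag{3}$$

Draw a Poisson process on $\mathcal Y\times(0,\infty)$ whose intensity is the product of $\mu$ and Lebesgue measure. For a point $c=(y,u)$ and $|D'|\le n$, let

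$$A_c(D')=\frac1\kappa\ln\frac{e^ag_{D'}(y)}u .$$

Call $c$ *active* on $D'$ if $A_c(D')\ge0$. The *pool* is the set of points that are active on some such $D'$. By (2), these points satisfy $u\le e^{a+\psi(n)}h_\emptyset(y)$, so the pool is almost surely finite. Give each of its points the score

$$s_c(D)=\sup\Big\{\min\big(A_c(D'),R\big)-|D\Delta D'|\ :\ |D'|\le n,\ c\text{ is active on }D'\Big\}.\tag{4}$$

This is a finite-valued supremum of functions of sensitivity one, so it has sensitivity one.

The *gap* of a pool is the difference between its two largest scores, or zero if it has fewer than two points. Half of the gap has sensitivity one. Pools are drawn without looking at the data. Our simulator, **GS**, looks for a pool with a usable gap and passes it to **Widen**.

> **Algorithm 2** GS: Gap Simulator
>
> 1. Draw $8a$ independent pools.
> 2. For each pool, ask for half of its gap $4a$ times, with noise scale $r_0/8$. The pool *passes* if more than half of the answers exceed $3r_0/4$.
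> 3. Let $\mathcal C$ be the first pool that passes, or the first pool if none does.
> 4. Let $(y,u)=$ **Widen**$(\mathcal C,r_0,m_0,m_1,\ldots)$, and output $y$.

**Theorem 3.2.** ***GS** is a scalar program, and $J=O(\log(2+n\kappa))$. It asks $O(a^2+J^2+\psi(n))$ queries and has budget*

$$O\big(a^2\kappa^2+\alpha_3J\big).$$

*With Laplace noise it is also $\varepsilon$-DP for $\varepsilon=O(a^2\kappa+\alpha_1J+\alpha_2\sqrt n+\alpha_3n)$.*

*Proof.* All queries have sensitivity one, and their scales are fixed in advance. Line 2 asks $32a^2$ queries of scale $1/(8\kappa)$, which is within all three bounds.

The doubling property gives $m_j=O(\psi(r_j)+a+j)$. Convexity and $r_0=R/(4a)$ give $\psi(r_0)\le1/2$. The budget of **Widen** is therefore

$$\sum_{j<J}\frac{8m_j}{r_j^2}=O\Big(\frac a{r_0^2}+\frac{\alpha_1}{r_0}+\frac{\alpha_2}{\sqrt{r_0}}+\alpha_3J\Big)=O\big(a\kappa^2+\alpha_3J\big).$$

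Here the two middle terms sum to at most $\psi(r_0)/r_0^2$. The other two claims follow by summing $m_j$ and $4m_j/r_j$, using $r_j\le2n$ for $j<J$. $\square$

## 4 UTILITY ANALYSIS

Choosing a pool for its large gap might be expected to bias the output. It does not, because near the top of a pool the scores are essentially independent of the outputs attached to them.

**Theorem 4.1.** *Given a $\psi$-envelope of $\mathcal M$, **GS** simulates $\mathcal M$ with error $\beta$.*

*Proof.* Fix $D$ with $|D|\le n$, and define

$$w(y)=\sup\big\{e^{-\kappa|D\Delta D'|}g_{D'}(y)\ :\ |D'|\le n,\ |D\Delta D'|\le R\big\},\qquad\omega=\int w .$$

For $r\le R$, convexity gives $\psi(r)\le\kappa r$. Hence $g_D\le w\le h_D$, and both $\int|w-p_D|$ and $|1-\omega|$ are at most $3\beta/4$. It follows that the density $w/\omega$ is within total variation distance $3\beta/4$ of $p_D$. We show that the output is within $\beta/4$ of $w/\omega$.

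*An ideal experiment.* Give each Poisson point $c=(y,u)$ with $w(y)>0$ the time $\tau_c=u/w(y)$. By the mapping theorem, the times form a Poisson process of rate $\omega$. The attached outputs are independent with density $w/\omega$, and they are independent of the times.

Let $\tau_1<\tau_2$ be the first two times, and call $G=\kappa^{-1}\ln(\tau_2/\tau_1)$ the *ideal gap*. The ratio $\tau_1/\tau_2$ is uniform on $(0,1)$, so $\Pr[G\ge2r_0]=e^{-2}$.

Run Lines 2 and 3 with the ideal gaps in place of the real ones, using the same noise. Return the output attached to the earliest point of the selected process. The selection depends only on times and noise, so this output has density exactly $w/\omega$. It remains to bound the probability that the two experiments disagree.

*The real gaps equal the ideal gaps.* Call a pool *regular* if

1. no point has $A_c(D')>R$ for any $D'$ within distance $R$ of $D$, and
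2. $\tau_2<e^a$.

A point violating the first condition has $u<e^{a-\kappa R+\psi(R)}h_D(y)=e^{-a}h_D(y)$. The expected number of such points is at most $2e^{-a}$. Since $\mathbb E\tau_2=2/\omega\le4$, the second condition fails with probability at most $4e^{-a}$.

Consider a regular pool. A positive term in (4) comes from a dataset within distance $R$ of $D$, where the cap at $R$ has no effect. Conversely, if $A_c(D')-|D\Delta D'|$ is positive, then $c$ is active on $D'$. Thus

$$\max\big(s_c(D),0\big)=\max\Big(\frac1\kappa\ln\frac{e^aw(y)}u,\ 0\Big),$$

and every point with $\tau_c<e^a$ belongs to the pool. By the second condition, the two earliest points have the two largest scores, and both scores are positive. The real gap is therefore $G$, and the leader is the earliest point.

*The selected gap is at least $r_0$.* The probability that no ideal gap reaches $2r_0$ is $(1-e^{-2})^{8a}\le e^{-a}$. Say that a test errs if it passes when $G<r_0$ or does not pass when $G\ge2r_0$. In either case, each answer falls on the wrong side of the threshold with probability at most $1/8$. By Hoeffding's inequality, each test errs with probability at most $e^{-a}$. Outside these events, the selected pool has $G\ge r_0$.

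***Widen** finds the leader.* If $s_c(D)>-r$, then $c$ is active on a dataset within distance $r+R$ of $D$. By (2), the expected number of such points in one pool is at most $2e^{a+\psi(r+R)}$. In a regular pool the leader has positive score, so $N(r)$ is at most the number of these points.

Apply Lemma 3.1 conditionally on the pools and the tests. We bound the failure probability for the selected pool by the sum over all pools. Each pool contributes in expectation at most

$$\sum_{j\ge0}\big(1+2e^{a+\psi(r_{j+1}+R)}\big)e^{-m_j/32}\le\sum_{j\ge0}3e^{-a-j}\le5e^{-a}.$$

Altogether, the experiments disagree with probability at most

$$8a(6+1+5)e^{-a}+e^{-a}\le97e^{-a/2}\le97e^{-6}\beta\le\beta/4.\qquad\square$$

## 5 GENERAL PRIVATE ALGORITHMS

By Theorems 3.2 and 4.1, simulating an algorithm reduces to finding an envelope for it.

### 5.1 PURE PRIVACY AND SELECTION

**Theorem 5.1.** *Every $\varepsilon$-DP algorithm is simulated with error $\beta$ by a scalar program of budget $O(\varepsilon^2\log^2(1/\beta))$.*

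*Proof.* By group privacy, $g_D=h_D=p_D$ is an envelope for $\psi(r)=\varepsilon r$. Here $\kappa=2\varepsilon$ and $\alpha_3=0$. $\square$

This simulation can respect the principle of minimal privilege emphasized in [2]. Suppose that $\mathcal M$ reads only a summary of the data, such as a histogram. Join two summaries if they come from some pair of neighbors, and use the shortest-path distance between summaries in place of $|D\Delta D'|$. The proofs are unchanged, and every query reads only the summary.

**Corollary 5.2.** *Let $d\ge2$ candidates have losses of sensitivity one. For every $\rho>0$ and every $n$, a scalar program of budget $\rho$ selects a candidate with expected excess loss $O(\log d/\sqrt\rho)$ on each dataset of at most $n$ users. The constant is absolute.*

*Proof.* Let $\varepsilon_j=c\,2^{-j}\sqrt\rho$ and $T_j=2\ln(20d)/\varepsilon_j$. In attempt $j=0,1,\ldots$, simulate the $\varepsilon_j$-DP Exponential Mechanism with error $1/20$. By its usual guarantee [4], the proposed candidate has excess loss at most $T_j$ with probability at least $9/10$.

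Half of this excess loss is a query of sensitivity one. Ask it with scale $1/\varepsilon_j$, and accept if the answer is at most $T_j$. Output the first accepted candidate. For a small absolute constant $c$, the total budget is at most $\rho$.

Each attempt accepts with probability at least $(9/10)(7/8)>3/4$. A proposal of excess loss $x>4T_j$ is accepted with probability at most $e^{-\varepsilon_jx/4}$, and $xe^{-\varepsilon_jx/4}\le T_j$. So attempt $j$ contributes at most $4^{-j}\cdot4T_j$ to the expected excess loss, and these terms sum to $8T_0$.

Make $j^*$ attempts, where $2n\,4^{-j^*}\le T_0$. If none accepts, output the best candidate for the empty dataset, whose excess loss is at most $2n$. $\square$

For top-$k$ selection among $d$ known elements, apply the corollary $k$ times with budget $\rho/k$, removing each selected element. The average selected count is then within $O(\sqrt{k/\rho}\,\log d)$ of the average top-$k$ count, in expectation.

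### 5.2 CONCENTRATED PRIVACY

Inequality (1) has an exceptional event for each pair of datasets, and a dataset may have infinitely many neighbors. However, it has at most $n^r$ subsets at distance $r$. We therefore define, for a profile $\psi$,

$$g_D=\min_{S\subseteq D}e^{\psi(|D\setminus S|)}p_S,\qquad h_D=\max_{S\subseteq D}e^{-\psi(|D\setminus S|)}p_S .\tag{5}$$

Taking $S=D$ shows that $g_D\le p_D\le h_D$. Any two datasets can be compared through their intersection:

$$g_{D'}\le e^{\psi(|D'\setminus D|)}p_{D\cap D'}\le e^{\psi(|D'\setminus D|)+\psi(|D\setminus D'|)}h_D\le e^{\psi(|D\Delta D'|)}h_D.\tag{6}$$

So only the integral condition in (2) needs checking.

**Theorem 5.3.** *For $0<\rho\le1$, every $\rho$-zCDP algorithm is simulated with error $\beta$ by a scalar program of budget*

$$O\big(\rho\ell+(\rho\ell)^{2/3}\log^3(1/\beta)\big),\qquad\ell=\ln(8n/\beta).$$

*Proof.* Use (5) with $\psi(r)=2\sqrt{\rho\ell}\,r^{3/2}+\rho r^2$. This is the threshold in (1) for $x=r\ell$. Hence

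$$\int(p_D-g_D)\le\sum_{S\subsetneq D}\ \Pr_{\mathcal M(D)}\big[p_D>e^{\psi(|D\setminus S|)}p_S\big]\le\sum_{r\ge1}n^re^{-r\ell}\le\frac\beta4 .$$

If $h_D(y)>p_D(y)$, then some $S\subsetneq D$ has both $p_S(y)\ge h_D(y)$ and $p_S(y)>e^{\psi(|D\setminus S|)}p_D(y)$. Applying (1) in the other direction gives

$$\int(h_D-p_D)\le\sum_{S\subsetneq D}\ \Pr_{\mathcal M(S)}\big[p_S>e^{\psi(|D\setminus S|)}p_D\big]\le\frac\beta4 .$$

Thus (5) is an envelope. By (3) and $\rho\le1$, we have $\kappa^2=O(a(\rho\ell)^{2/3})$ and $J=O(\ell)$. Theorem 3.2 gives the budget. $\square$

### 5.3 INDIVIDUAL ACCOUNTING

Consider an algorithm that releases a finite sequence of vectors

$$y_i=\sum_{x\in D}v_i(x;y_1,\ldots,y_{i-1})+\zeta_i,\qquad\zeta_i\sim N(0,I).$$

Say that it has *individual budget* $\rho$ if $\sum_i\|v_i(x;y_1,\ldots,y_{i-1})\|_2^2\le2\rho$ for every record and every transcript. This covers noisy gradient descent with the individual filters of [5]. Different users may spend their budgets in different rounds, so ordinary composition can charge arbitrarily more than $\rho$ for these steps.

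**Theorem 5.4.** *Every such algorithm with individual budget $0<\rho\le1$ is simulated with error $\beta$ by a scalar program of budget $O(\rho\ell\log^2(1/\beta))$.*

*Proof.* Run the algorithm on $D$. Let $Y_x=\sum_i\langle v_i(x),\zeta_i\rangle$ and $Y=\max_{x\in D}|Y_x|$. The Gaussian exponential martingale gives $\mathbb Ee^{bY_x}\le e^{b^2\rho}$ for real $b$, so $\Pr[Y>z]\le2ne^{-z^2/(4\rho)}$. If $S\subseteq D$ and $|D\setminus S|=r$, then

$$\ln\frac{p_S}{p_D}=-\sum_{x\in D\setminus S}Y_x-\frac12\sum_i\Big\|\sum_{x\in D\setminus S}v_i(x)\Big\|_2^2\ \in\ [-rY-\rho r^2,\ rY].$$

Use (5) with $\psi(r)=\sqrt{8\rho\ell}\,r+2\rho r^2$, and put $X=e^{Y^2/(8\rho)}$. If $X\le e^\ell$, then $g_D=h_D=p_D$. In all cases $h_D/p_D\le\sup_re^{rY-2\rho r^2}\le X$. Since $\Pr[X>x]\le2n/x^2$,

$$\int(h_D-g_D)\le\mathbb E\big[X\,\mathbf 1\{X>e^\ell\}\big]\le4ne^{-\ell}=\beta/2 .$$

Finally, $\kappa^2=O(\rho\ell)$ and $J=O(\ell)$. $\square$

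### 5.4 SAMPLE COMPLEXITY

The overhead can also be paid in samples instead of budget.

**Theorem 5.5.** *Fix $\beta$, let $\mathcal M$ be $1$-zCDP, and let $N\ge2n$. Let $\mathcal M'$ keep each user independently with probability $n/N$ and run $\mathcal M$ on the result. On datasets of at most $N$ users, $\mathcal M'$ is simulated with error $\beta$ by a scalar program of budget $n^{2+o(1)}/N^2$. With Laplace noise, this program is also $(n^{2+o(1)}/N)$-DP. The $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $N$ and $\mathcal M$.*

*Proof.* Put $\lambda=n/N$. Take $\psi$, $\ell$ and $g_S$ from the proof of Theorem 5.3, with $\rho=1$ and size bound $\lceil8n/\beta\rceil$. Set $g_S=0$ for larger $S$.

For the random subsample $S$ of $D$, let $\bar p_D=\mathbb Ep_S$ and $\bar g_D=\mathbb Eg_S$. By Markov's inequality for $|S|$, we have $\int(\bar p_D-\bar g_D)\le\beta/4+\beta/8$. Let $g'_D$ equal $\bar g_D$ where $\bar g_D\ge\bar p_D/2$, and zero elsewhere. Then $\int(\bar p_D-g'_D)\le3\beta/4$.

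Let $U$ be a set of $r$ users of $D$. Keeping only the subsamples that avoid $U$ gives

$$\bar p_{D\setminus U}\le(1-\lambda)^{-r}\bar p_D\le e^{2\lambda r}\bar p_D.\tag{7}$$

For the other direction, fix $y$ with $g'_D(y)>0$. Let $\nu$ be the law of $S$ reweighted by $g_S(y)/\bar g_D(y)$. For each user $x$, (5) and (7) give

$$\nu(x\in S)\le\frac{\lambda e^{\psi(1)}\bar p_{D\setminus\{x\}}(y)}{\bar g_D(y)}\le4\lambda e^{\psi(1)}=:\gamma .$$

Also by (5),

$$\bar p_{D\setminus U}(y)=\mathbb E\,p_{S\setminus U}(y)\ge g'_D(y)\,\mathbb E_\nu e^{-\psi(|S\cap U|)}.$$

If $\gamma r\le1/2$, the last expectation is at least $1-\gamma r\ge e^{-2\gamma r}$. Otherwise, Markov's inequality shows that it is at least $\frac12e^{-\psi(2\gamma r)}$. In both cases it is at least $e^{-\psi'(r)}$, for the profile $\psi'(r)=2\gamma r+\psi(2\gamma r)$.

Together with (7), the comparison in (6) now shows that $g'_D$ and $\bar p_D$ form a $\psi'$-envelope of $\mathcal M'$. Here $\ell=O(\log n)$ and $\psi(1)=O(\sqrt{\log n})$, so $\gamma=n^{1+o(1)}/N$. By (3), $\kappa=O(\gamma\ell)$, and $J=O(\log n)$.

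Theorem 3.2, with size bound $N$, gives budget $O(\gamma^2\ell^2)$. It also gives pure privacy parameter $O(\gamma\ell+\gamma^{3/2}\sqrt{\ell N}+\gamma^2N)$. These are the stated bounds. $\square$

Suppose that $\mathcal M$ solves a statistical task whenever it receives between $n/2$ and $2n$ independent samples. Given $N$ independent samples, the simulator solves the same task, with failure probability increased by at most $\beta+e^{-\Omega(n)}$. This gives the sample bounds in Section 1.1. The exponent $2$ for pure privacy is optimal, since estimating $d$ marginals takes $\tilde O(\sqrt d)$ samples under $1$-zCDP and $\Omega(d)$ under $1$-DP [7, 24].

## 6 A LOWER BOUND FOR SMALL BUDGETS

Theorem 5.3 loses a polynomial factor when $\rho$ is polynomially small. Here we show that some such loss is necessary. A *pure composition* is an adaptive composition of finitely many arbitrary $\varepsilon_j$-DP algorithms, with the $\varepsilon_j$ fixed in advance. Its budget is $\sum_j\varepsilon_j^2/2$.

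**Theorem 6.1.** *There is a constant $c>0$ with the following property. For every sufficiently small $\rho$, there are $n=O(\rho^{-7/10})$ and a $\rho$-zCDP vector-valued Gaussian mechanism that no scalar program or pure composition of budget at most $c\rho^{4/5}$ simulates with error $1/2$.*

We encode a point of a high-dimensional torus so that a few users can move it in any direction. Scalar queries then reveal little about the point, while a vector of low sensitivity still describes it.

### 6.1 THE CONSTRUCTION

For a large integer $L$, set

$$d=L^2,\qquad t=5d,\qquad m=18L,\qquad Q=64m,\qquad n_0=Qt .$$

Let $V$ consist of the nonzero vectors in $(\mathbb Z/L)^d$, that is, with coordinates that are integer multiples of $1/L$, whose Euclidean length is at most $2$. Each $Lv$ is an integer vector of $\ell_1$ norm at most $2d$, so $|V|\le2^d\binom{3d}d\le16^d$.

We use $K=|V|Q\le2^t$ bits, indexed by $V\times\{1,\ldots,Q\}$. Write $v_w$ for the vector in the index $w$.

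Assign each bit $w$ to a set $S_w$ of at most $t$ positions in $\{1,\ldots,n_0\}$, so that

$$\Big|\bigcup_{w\in A}S_w\Big|\ge t|A|/2\qquad\text{whenever }|A|\le m.\tag{8}$$

Such an assignment exists. Draw $t$ independent uniform positions for each bit. Among the draws for $j\le m$ bits, each repeats an earlier one with conditional probability at most $1/64$. So these bits violate (8) with probability at most $2^{jt}64^{-jt/2}=4^{-jt}$, and $\sum_{j\ge1}K^j4^{-jt}<1$.

A record consists of a position and values for the bits assigned to it. For $z\in\{0,1\}^K$, the dataset $D_z$ has one record at each position, with values taken from $z$. Put

$$\theta(x)=\sum_wx_wv_w,\qquad\phi(\theta)=(\cos2\pi\theta_1,\ldots,\cos2\pi\theta_d).$$

**Lemma 6.2.** *There is a function $F$, defined on all datasets and of $\ell_2$ sensitivity at most $102$, with $F(D_z)=t\,\phi(\theta(z))$ for every $z$.*

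*Proof.* If $D$ has exactly one record at position $i$, with values $b_w$, let $f_{D,i}(x)=\max_{w:\,i\in S_w}|x_w-b_w|$. Otherwise, or if no bit is assigned to $i$, let $f_{D,i}=0$.

Let $\Delta(D)=\min_z|D\Delta D_z|$. When $\Delta(D)\le tL$, fix a nearest $D_z$. Let $x(D)$ minimize

$$\sum_if_{D,i}(x)+\frac t8\|x\|_2^2$$

over the points of $[0,1]^K$ that differ from $z$ in at most $m$ coordinates.

*The minimizer changes few coordinates.* Let $A$ be the set where $x(D)\ne z$. Move each coordinate in $A$ toward $z$ by a small amount $\eta$. By (8), at least $t|A|/2-\Delta(D)$ terms $f_{D,i}$ decrease by $\eta$. At most $\Delta(D)$ terms increase, each by at most $\eta$. The quadratic term increases by at most $t|A|\eta/4$. Minimality gives

$$|A|\le8\Delta(D)/t\le8L .$$

In particular, $x(D_z)=z$.

*The minimizer has low sensitivity.* Let $D,D'$ be neighbors, both with $\Delta\le tL$. Write $z,z'$ for their chosen strings and $x,x'$ for their minimizers. The datasets $D_z,D_{z'}$ are at distance at most $2tL+1$, so they differ in at most $tL$ positions. By (8), $z$ and $z'$ differ in at most $2L$ bits.

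Thus $x,x',z,z'$ agree outside a set of at most $18L=m$ coordinates. The face of the cube on which these coordinates are free is feasible for both problems. It contains $x+e$ and $x'-e$, where $e=\mathrm{clip}_{[-\eta,\eta]}(x'-x)$ coordinatewise.

We claim that every term $f$ common to the two objectives satisfies

$$f(x+e)+f(x'-e)\le f(x)+f(x').$$

Indeed, a nonzero $f$ is a maximum of functions $\chi_j(x)=\pm(x_w-b_w)$. With $\delta_j=\chi_j(x')-\chi_j(x)$,

$$\chi_j(x+e)+\chi_k(x'-e)=\chi_j(x)+\chi_k(x')+\mathrm{clip}(\delta_j)-\mathrm{clip}(\delta_k).$$

This is at most $\chi_j(x)+\chi_k(x')$ if $\delta_j\le\delta_k$, and at most $\chi_j(x')+\chi_k(x)$ otherwise. The claim follows.

The objectives differ only in the term for one position, which changes by at most $\eta$ under each move. Adding the two optimality inequalities gives

$$0\le2\eta+\frac t4\big(\|e\|_2^2-\langle x'-x,e\rangle\big).$$

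Dividing by $\eta$ and letting $\eta\to0$ yields $\|x'-x\|_1\le8/t$.

*The extension.* Define $F(D)=(t-\Delta(D)/L)\,\phi(\theta(x(D)))$ when $\Delta(D)\le tL$, and $F(D)=0$ otherwise. The map $\phi$ has norm at most $L$ and is $2\pi$-Lipschitz, and $\|v_w\|_2\le2$. So the sensitivity is at most $1+t\cdot2\pi\cdot2\cdot8/t<102$. $\square$

### 6.2 INFORMATION REVEALED BY A COMPOSITION

Choose independent uniform $N_v\in\{0,\ldots,Q-1\}$ for $v\in V$, and set $z_{(v,i)}=\mathbf 1\{i\le N_v\}$. Let $\theta=\sum_vN_vv$ modulo $\mathbb Z^d$.

The set $V$ contains both signs of each coordinate vector of length $1/L$, and $L$ divides $Q$. Hence $\theta$ is uniform on the grid of spacing $1/L$ in the torus $\mathbb R^d/\mathbb Z^d$, even after conditioning on any one $N_v$. For a function $u$ of $z$, write $\bar u(\theta)=\mathbb E[u\mid\theta]$.

**Lemma 6.3.** *If $|u(z)-u(z')|\le|D_z\Delta D_{z'}|$ for all $z,z'$, then $\operatorname{Var}\bar u\le49t^2$.*

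*Proof.* Increasing $N_v$ by one modulo $Q$ maps the law of $z$ given $\theta$ to its law given $\theta+v$. This changes one bit, and moves the dataset by at most $2t$, unless $N_v=Q-1$. That case has conditional probability $1/Q$ and moves the dataset by at most $2n_0$. So $|\bar u(\theta+v)-\bar u(\theta)|\le4t$.

Every point of the torus is within $1/2$ of the grid. By subdividing a shortest segment and rounding, grid points at distance $r$ can be joined by at most $\lceil r\rceil$ moves from $V$. Their values of $\bar u$ differ by at most $4t(1+r)$.

The function $\hat u(y)=\min_\theta\big(\bar u(\theta)+4t\operatorname{dist}(y,\theta)\big)$ is therefore $4t$-Lipschitz on the torus. It is within $6t$ of the value of $\bar u$ at the nearest grid point. By the Poincaré inequality on the torus, its standard deviation is at most $4t/(2\pi)\le t$. So $\bar u$ has standard deviation at most $7t$. $\square$

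**Lemma 6.4.** *Let $T$ be the transcript of a pure composition of budget $\rho'\le n_0^{-2}$ run on $D_z$. Then the mutual information satisfies*

$$I(\theta;T)=O\big(\rho't^2+\rho'^2n_0^4\big).$$

*Proof.* Condition on the coins used to choose the steps. Let $\Lambda_j(z)$ be the ratio of posterior to prior after $j$ steps. Under the marginal law of the transcript, this is a martingale.

Write $\Lambda_j=\Lambda_{j-1}(1+u_j)$. Here $1+u_j(z)$ is the likelihood of answer $j$ given $z$ and the past, divided by its likelihood given only the past. The datasets $D_z$ have diameter at most $2n_0$, and $\varepsilon_jn_0=O(1)$. So pure privacy gives

$$|u_j(z)|=O(\varepsilon_jn_0),\qquad|u_j(z)-u_j(z')|=O(\varepsilon_j)\,|D_z\Delta D_{z'}| .$$

Let $\|\cdot\|$ denote the $L^2$ norm under the prior. Since each $u_j(z)$ has mean zero given the past,

$$\mathbb E\|\Lambda_j-1\|^2\le\prod_{i\le j}\big(1+O(\varepsilon_i^2n_0^2)\big)-1=O(\rho'n_0^2).$$

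The increment $\bar\Lambda_j-\bar\Lambda_{j-1}=\bar u_j+\overline{(\Lambda_{j-1}-1)u_j}$ has mean zero over $\theta$. By Lemma 6.3,

$$\|\bar\Lambda_j-\bar\Lambda_{j-1}\|^2\le2\operatorname{Var}\bar u_j+2\|(\Lambda_{j-1}-1)u_j\|^2=O\big(\varepsilon_j^2t^2+\varepsilon_j^2n_0^2\|\Lambda_{j-1}-1\|^2\big).$$

Martingale increments are orthogonal. Summing gives $\mathbb E\|\bar\Lambda-1\|^2=O(\rho't^2+\rho'^2n_0^4)$ for the final ratio $\bar\Lambda$. This is the expected $\chi^2$ divergence of the posterior of $\theta$ from its prior, which bounds the mutual information. $\square$

*Proof of Theorem 6.1.* Take $B=L^4$ copies of the construction, with each record labeled by its copy. Let $\mathbf F$ concatenate their functions $F$. By Lemma 6.2, the mechanism

$$\mathcal M(D)=\frac{\sqrt{2\rho}}{102}\,\mathbf F(D)+N(0,I_{Bd})$$

is $\rho$-zCDP. Put $\gamma=t\sqrt{2\rho}/102$, and let $L$ be the least integer with $\gamma\sqrt{Bd}\ge20$. Then $L=\Theta(\rho^{-1/10})$, and $n=Bn_0=O(\rho^{-7/10})$.

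Draw the copies independently from the prior above, and let $\Phi$ concatenate their vectors $\phi(\theta)$. Its coordinates are independent and bounded, with mean zero and variance $1/2$. The mechanism outputs $y=\gamma\Phi+N(0,I)$. Consider the event

$$E=\{\langle y,\Phi\rangle>3\|y\|_2\}.$$

As $\rho\to0$, we have $\|\Phi\|_2^2/(Bd)\to1/2$ and $\|y\|_2^2/(Bd)\to1$ in probability. Moreover, $\langle y,\Phi\rangle=\gamma\|\Phi\|_2^2+\|\Phi\|_2Z$ for a standard Gaussian $Z$. So $\Pr[E]\ge0.9$ for small $\rho$, and a simulator with error $1/2$ must achieve $\Pr[E]\ge0.4$.

Now take a pure composition of budget $\rho'\le c'L^{-8}$, for a small constant $c'$. Since $t=O(L^2)$ and $n_0=O(L^3)$, Lemma 6.4 bounds the information about one copy's $\theta$ by $O(c'L^{-4})$. This holds for every fixed value of the other copies. By independence and the chain rule, the information about all $B$ points, and hence about $\Phi$, is $O(c')$.

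If $y$ were independent of $\Phi$, Chebyshev's inequality would give $\Pr[E]\le1/18$. By Pinsker's inequality, the composition therefore has $\Pr[E]\le1/18+O(\sqrt{c'})<0.2$. Since $L^{-8}=\Theta(\rho^{4/5})$, this proves the claim for pure compositions, which include scalar programs with Laplace noise.

Finally, consider a Gaussian step with query $q$ and scale $\sigma$. We may assume that $q(\emptyset)=0$ and clip $q$ to $[-n,n]$. Replace the step by $k$ independent signs of mean $q(D)/(\sigma\sqrt k)$. As $k\to\infty$, each sign is $(1+o(1))/(\sigma\sqrt k)$-DP, so the budget grows by a factor $1+o(1)$.

Add a uniform variable on $[-1,1]$ to the sum of the signs, and multiply by $\sigma/\sqrt k$. By the local limit theorem for the binomial distribution, the result tends to $N(q(D),\sigma^2)$ in total variation, uniformly over $|q(D)|\le n$. There are finitely many steps, so the claim holds for Gaussian programs too, with a smaller constant. $\square$

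## 7 CONCLUSION

Stability and composition are usually treated as alternatives. We have shown that a composition of noisy gap queries can create the stability that its own later steps need. At any fixed simulation error, this reproduces every pure private algorithm at a constant factor in budget. It also reproduces every $\rho$-zCDP algorithm with $1/\log n\le\rho\le1$ at a factor $O(\log n)$.

Three questions remain. We do not know whether the logarithmic factor is necessary for constant $\rho$. For polynomially small $\rho$, the best exponent in the simulation budget lies between $2/3$ and $4/5$. Finally, it is open which algorithms can be simulated with efficiently computable queries.
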